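# Existence of optimal implants in polyconvex hyperelasticity without the dead load simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a rigid implant that pushes a polyconvex hyperelastic tissue into a desired shape. Existence of optimal solutions is known for a simplified model in which the implant is replaced by a dead load. We prove it for the frictionless contact model itself. Deformations are injective, and the stored energy is assumed to control the stresses, to grow with an exponent $p>3$, and to bound a power $\kappa>2$ of the distortion. An optimal implant then exists among all compact subsets of a compact design region which the tissue can vacate and which avoids the clamped boundary. The shape needs no regularization, and the cost may contain an $L^2$ penalty on the contact force. Every state has a locally $W^{1,p}$ trace on the unclamped boundary, and every integrable contact force is a nonnegative pressure on the deformed surface. For energies that control the Kirchhoff stress but only have Ball's growth exponents, with $p\ge2$, we prove existence in compact families of continuous implant profiles.

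**Key words.** polyconvex elasticity, implant design, optimal control, frictionless contact, follower loads

**AMS subject classifications.** 49J20, 49Q10, 74B20, 74M15

## 1. Introduction

An implant placed on a facial bone changes the appearance of a patient through the soft tissue that covers it. The tissue slides over the implant, may lift off, and undergoes large strains. Computing the implant from the desired face is therefore an optimization problem whose constraint is a contact problem of nonlinear elasticity, with the obstacle as the unknown.

Lubkoll, Schiela, and Weiser [16] formulated this problem and, assuming smoothness, rewrote it with the contact pressure as the control. The pressure acts along the deformed normal. Lacking boundary regularity and a potential for such a load, they replaced it by a dead load and proved existence of optimal controls for the resulting model [16, Thm. 3.1]. As they point out, an implant reconstructed from that model is in general not in equilibrium with the tissue.

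Schiela and Stoecklein [20] extended the existence theorem to bodies in contact with a fixed obstacle, the control still being a dead load. Existence theory for contact shape optimization at small strains can be found in [12], and an obstacle between two linearly elastic bodies is optimized in [15]. For numerical work at finite strains, see [14]. We know of no existence result for the original problem of [16].

In the present work we give such a result. Section 2 formulates the problem with the implant as the design variable, with or without a penalty on the contact force. Section 3 proves existence in every Hausdorff closed family of compact implants in a suitable design region. No cone condition, perimeter bound, or capacity condition is imposed. In this respect the result resembles Šverák's theorem on planar shape optimization [22]. The price is a stronger hypothesis on the material than in [16]: the energy must control the stresses and the distortion, and it must grow with an exponent $p>3$. We also require injectivity.

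The main device is to shift the reference configuration into itself. This detaches the tissue from any obstacle, however rough. Shrinking of the domain was used for recovery sequences in self-contact by Krömer and Reiter [13]. Inner and outer variations under multiplicative stress bounds go back to Ball [2], and our argument for convergence of stresses follows Francfort and Mielke [8].

Sections 4 and 5 connect our formulation with the pressure condition of [16]. The same shift gives enough boundary regularity to define the deformed normal. A blow-up argument then shows that an integrable contact force is a nonnegative pressure. Contact forces were previously obtained as multipliers by Schuricht [21] and, for second-gradient materials, in [18, 3]. Finally, section 6 returns to the full range of exponents in [16], including Mooney–Rivlin materials, and proves existence in compact families of continuous profiles.

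**Notation.** $\mathbb M^3$ is the space of $3\times3$ matrices with scalar product $F:A$ and norm $|F|$. The subset $\mathbb M^3_+$ consists of those with positive determinant, and $\operatorname{cof}F$ is the cofactor matrix. Spaces of vector valued functions are set in boldface. $B_\rho(x)$ is an open ball, $B_\rho=B_\rho(0)$, and $1_O$ is an indicator function. We use continuous representatives whenever they exist.

## 2. Modeling

We first describe the response of the tissue to a given implant, then the force between them, and finally the design problem.

### 2.1. Forward problem: Contact with a compact implant

The tissue occupies a domain $\Omega\subset\mathbb R^3$ with outer normal $n$. It is clamped on $\Gamma_d\subset\partial\Omega$. The remainder $\Gamma=\partial\Omega\setminus\Gamma_d$ contains the potential contact zone $\Gamma_c$ and the skin $\Gamma_t$. A deformation $\varphi$ has the energy

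$$\mathcal E(\varphi)=\int_\Omega W(x,\nabla\varphi)\,dx. \tag{1}$$

Up to section 5 we work with $p>3$, so that deformations are continuous on $\overline\Omega$. Let $\Phi$ be the set of all $\varphi\in\mathbf W^{1,p}(\Omega)$ that have finite energy, equal $\varphi_0$ on $\Gamma_d$, and are injective on $\Omega$. Self-contact of the boundary is allowed.

The bone is a fixed closed set $\mathcal B$, and an implant is a nonempty compact set $K$. We put

$$\Phi(K)=\{\varphi\in\Phi:\ \varphi(\Omega)\cap(\mathcal B\cup K)=\emptyset\},\qquad \mathcal S(K)=\operatorname*{argmin}_{\Phi(K)}\mathcal E, \tag{2}$$

and call the elements of $\mathcal S(K)$ *states*. The set $\varphi(\Omega)$ will turn out to be open. Hence, for an obstacle that is the closure of its interior, (2) is the usual requirement that $\varphi(\overline\Omega)$ avoid this interior.

### 2.2. Contact forces

For smooth states, the stress $\sigma=W_F(x,\nabla\varphi)$ formally satisfies [4, Thm. 5.3-1]

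$$\operatorname{div}\sigma=0\ \text{ in }\Omega,\qquad \sigma n=g\ \text{ on }\Gamma,\qquad g=-\lambda\operatorname{cof}(\nabla\varphi)n,\quad\lambda\ge0. \tag{3}$$

Here $g$ is the force per reference area and $\lambda$ is the pressure. Finite energy does not make $\sigma$ integrable. Following [2], we therefore use the Kirchhoff stress $\tau(x,F)=W_F(x,F)F^T$ and test functions that move with the body.

Let $O\subset\mathbb R^3$ be open and $v\in C^1_c(\mathbb R^3;\mathbb R^3)$. We call $(O,v)$ a *test pair* for $\varphi$ if the compact set $\{x\in\overline\Omega\cap\overline O:\varphi(x)\in\operatorname{supp}v\}$ meets neither $\partial O$ nor $\Gamma_d$. Then $w=1_O\,v(\varphi)$ lies in $\mathbf W^{1,p}(\Omega)$ and vanishes near $\Gamma_d$. The set $O$ serves to separate parts of the boundary that touch each other.

**Definition 2.1.** *A function $g\in\mathbf L^1_{\rm loc}(\Gamma)$ is a contact force of $\varphi$ if, for every test pair,*

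$$\int_{\Omega\cap O}\tau(x,\nabla\varphi):(\nabla v)(\varphi)\,dx=\int_{\Gamma\cap O}g\cdot v(\varphi)\,dS. \tag{4}$$

The left-hand side equals $\int_\Omega\sigma:\nabla w\,dx$, so (4) is a weak form of the first two equations in (3). The remaining conditions in (3) will be proved in Theorem 5.1.

### 2.3. Inverse problem: Design of the implant

Given a family $\mathcal K$ of implants, the design problem is

$$\min J(K,\varphi)\quad\text{subject to}\quad K\in\mathcal K,\ \ \varphi\in\mathcal S(K). \tag{5}$$

If large forces are to be penalized, we extend functions on $\Gamma_c$ by zero to $\Gamma$ and consider

$$\min J(K,\varphi,g)\quad\text{subject to}\quad K\in\mathcal K,\ \ \varphi\in\mathcal S(K),\ \ g\in\mathbf L^2(\Gamma_c)\text{ a contact force of }\varphi. \tag{6}$$

As in [16], the minimum is also taken over the states when there are several. The model cost for (6) is

$$J=\frac12\|\varphi-\varphi_{\rm ref}\|^2_{\mathbf L^2(\Gamma_t)}+\frac\alpha2\|g\|^2_{\mathbf L^2(\Gamma_c)},\qquad\alpha>0, \tag{7}$$

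and its first term is the model cost for (5).

## 3. Existence of solutions

Our first assumption consists of Ball's hypotheses, as used in [16], and a stress bound of the type introduced in [2].

**Assumption 3.1.**

1. $\Omega$ is a bounded Lipschitz domain, $\Gamma_d$ is closed and has positive area, $\varphi_0:\Gamma_d\to\mathbb R^3$ is continuous, and $\Gamma_c,\Gamma_t$ are measurable.

2. On $\overline\Omega\times\mathbb M^3_+$ we have $W(x,F)=\mathbb W(x,F,\operatorname{cof}F,\det F)$, where $\mathbb W$ is real valued, measurable in $x$, and convex on $\mathbb M^3\times\mathbb M^3\times(0,\infty)$. Moreover, $W=+\infty$ if $\det F\le0$, $W(x,F)\to\infty$ as $\det F\to0^+$, and
$$W(x,F)\ge c\,\big(1+|F|^p+|\operatorname{cof}F|^q+(\det F)^r\big) \tag{8}$$
on $\mathbb M^3_+$, with $c>0$, $p\ge2$, $q\ge p/(p-1)$, and $r>1$.

3. $W(x,\cdot)$ is differentiable on $\mathbb M^3_+$, and there is $L\ge2$ such that, for $F\in\mathbb M^3_+$ and $|A|\le1/L$,
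$$\begin{gathered}|\tau(x,F)|\le L\,W(x,F),\\ |W(x,(I+A)F)-W(x,F)-\tau(x,F):A|\le L|A|^2\,W(x,F).\end{gathered} \tag{9}$$

Positivity of $W$ is only a normalization. To admit arbitrary implants we need two more properties.

**Assumption 3.2.**

1. For $x,\tilde x\in\overline\Omega$, $F\in\mathbb M^3_+$, and $|A|\le1/L$,
$$W(\tilde x,F(I+A))\le(1+L|A|+L|x-\tilde x|)\,W(x,F). \tag{10}$$

2. We have $p>3$ and, for some $\kappa>2$ and all $F\in\mathbb M^3_+$,
$$W(x,F)\ge c\,\big(|F|^3/\det F\big)^\kappa. \tag{11}$$

*Remark 3.1.* Conditions (9) and (10) hold for every finite sum of terms $|F|^a|\operatorname{cof}F|^b(\det F)^d$ with real exponents and positive Lipschitz coefficients on $\overline\Omega$. Indeed, multiplication of $F$ by $I+A$ changes such a term by a factor that depends smoothly on $A$, $F/|F|$, and $\operatorname{cof}F/|\operatorname{cof}F|$.

An example satisfying both assumptions is the compressible five-term Arruda–Boyce law

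$$W(F)=\sum_{j=0}^5a_j\left(\frac{|F|^2}{(\det F)^{2/3}}\right)^{j}+b_1(\det F)^2+b_2(\det F)^{-k},\qquad a_j,b_1,b_2,k>0.$$

It is polyconvex [11] and satisfies (11) with $\kappa=10/3$. By Young's inequality it satisfies (8) with $p=15/4$, $q=15/8$, and $r=2$.

**Assumption 3.3.**

1. The design region $D\subset\mathbb R^3$ is compact and disjoint from $\varphi_0(\Gamma_d)$. The family $\mathcal K\neq\emptyset$ consists of nonempty compact subsets of $D$ and is closed under Hausdorff convergence. Further, $\Phi(K)\ne\emptyset$ for every $K\in\mathcal K$.

2. $J$ takes values in $[0,\infty]$. It is sequentially lower semicontinuous under Hausdorff convergence of $K$, weak convergence of $\varphi$ in $\mathbf W^{1,p}(\Omega)$, and, for (6), weak convergence of $g$ in $\mathbf L^2(\Gamma_c)$.

*Remark 3.2.* If the tissue can vacate the design region, that is, if $\Phi(D)\neq\emptyset$, then $\mathcal K$ may consist of all nonempty compact subsets of $D$. The connected compact subsets that meet the bone form another closed family.

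**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold.*

(a) *Problem (5) has a solution.*

(b) *If $J(K,\varphi,g)\ge\alpha_J\|g\|^2_{\mathbf L^2(\Gamma_c)}$ for some $\alpha_J>0$, and $J$ is finite at some feasible triple, then problem (6) has a solution.*

In the standard situation, $\varphi_0=\mathrm{id}$, $W(x,\cdot)$ is minimal at $I$, $\mathcal B\cap\Omega=\emptyset$, and some $K\in\mathcal K$ lies in $\mathcal B$. Then $(K,\mathrm{id},0)$ is feasible. Proposition 5.3 gives a criterion for the feasibility of other triples.

The proof needs four lemmas. The first collects classical results from [1], [4, Thm. 7.7-1], and [5].

**Lemma 3.2.** *Let $G$ be a bounded Lipschitz domain on which $W$ satisfies Assumption 3.1(2). Then $\varphi\mapsto\int_GW(x,\nabla\varphi)\,dx$ is sequentially weakly lower semicontinuous on $\mathbf W^{1,p}(G)$. If $p>3$, the Ciarlet–Nečas condition*

$$\int_G\det\nabla\varphi\,dx\le|\varphi(G)| \tag{12}$$

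*passes to weak limits of sequences of bounded energy.*

We also use two standard formulas for $\varphi\in\mathbf W^{1,p}(G)$ with $p>3$ and $\det\nabla\varphi>0$ a.e. [17, 7]:

$$\int_Gf(\varphi)\det\nabla\varphi\,dx=\int_{\mathbb R^3}f(y)\,\#\big(G\cap\varphi^{-1}(y)\big)\,dy, \tag{13}$$

$$\deg(\varphi,V,y)=\int_V\eta(\varphi)\det\nabla\varphi\,dx. \tag{14}$$

Here $f\ge0$ is a Borel function and $V\subset G$ is open. The function $\eta$ is continuous, has integral one, and is supported in a ball about $y$ that misses $\varphi(\partial V)$. By (13), condition (12) says that almost every point has at most one preimage in $G$.

In the interior of $G$, the next lemma is known [23, 10]. We include the usual capacity argument because part (a) is needed up to the boundary.

**Lemma 3.3.** *Let $G$ be a bounded Lipschitz domain, $p>3$, and $\kappa>2$. Suppose that $\varphi\in\mathbf W^{1,p}(G)$ satisfies (12), $\det\nabla\varphi>0$ a.e., and $|\nabla\varphi|^3/\det\nabla\varphi\in L^\kappa(G)$.*

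(a) *Every fiber of $\varphi$ in $\overline G$ is totally disconnected.*

(b) *$\varphi$ is open and injective on $G$, and $\partial\varphi(G)=\varphi(\partial G)$.*

(c) *Let $\varphi_k$ be continuous on open sets $G_k$ that eventually contain each compact subset of $G$, and let $\varphi_k\to\varphi$ locally uniformly in $G$. Then every $y\in\varphi(G)$ has a neighborhood that lies in $\varphi_k(G_k)$ for all large $k$.*

*Proof.* (a) Fix $y_0$ and put

$$M=3\max_{\overline G}|\varphi-y_0|,\qquad f(y)=\ln\ln\frac M{|y-y_0|},\qquad w_j=\min(f,j)\circ\varphi .$$

Note that $\nabla f\in\mathbf L^3(B_{M/3}(y_0))$. With $\gamma=3\kappa/(\kappa+1)\in(2,3)$, Hölder's inequality and (13) give

$$\int_G|\nabla w_j|^\gamma\le\Big(\int_{B_{M/3}(y_0)}|\nabla f|^3\Big)^{\gamma/3}\Big(\int_G\Big(\frac{|\nabla\varphi|^3}{\det\nabla\varphi}\Big)^\kappa\Big)^{1-\gamma/3}.$$

The $w_j$ are uniformly bounded on a closed ball on which $\varphi\neq y_0$. Hence they are bounded in $W^{1,\gamma}(G)$. Stein's extension operator extends them to a bounded sequence in $W^{1,\gamma}(\mathbb R^3)$. The extensions also belong to $W^{1,p}(\mathbb R^3)$, so they are continuous.

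Suppose that $\varphi^{-1}(y_0)$ contains a connected set with more than one point. Its projection onto some coordinate axis contains an interval of length $l>0$. On each plane perpendicular to the axis over this interval, $w_j$ takes the value $j$. Since $\gamma>2$, Morrey's inequality on these planes and Fubini's theorem give $lj^\gamma\le C\|w_j\|^\gamma_{W^{1,\gamma}(\mathbb R^3)}$. This is false for large $j$.

(b) Let $x\in G$ and $y=\varphi(x)$. The fiber of $y$ is compact and totally disconnected. Thus $x$ has arbitrarily small open neighborhoods $V\Subset G$ with $\rho:=\operatorname{dist}(y,\varphi(\partial V))>0$. Taking $\eta\ge0$ with $\eta(y)>0$ in (14), we find that $\deg(\varphi,V,\cdot)>0$ on $B_\rho(y)$. So $B_\rho(y)\subset\varphi(V)$, and $\varphi$ is open.

If two points of $G$ had the same image, the images of disjoint neighborhoods would share an open set, contrary to (12). Next, let $x\in\partial G$ and suppose that $\varphi(x)=\varphi(\tilde x)$ with $\tilde x\in G$. Points of $G$ near $x$ are then mapped into the image of a small neighborhood of $\tilde x$, contrary to injectivity. Hence $\varphi(\partial G)=\varphi(\overline G)\setminus\varphi(G)=\partial\varphi(G)$.

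(c) Take $V$ and $\rho$ as above. Once $|\varphi_k-\varphi|<\rho/2$ on $\overline V$, homotopy invariance gives $\deg(\varphi_k,V,\cdot)>0$ on $B_{\rho/2}(y)$. □

We now introduce the shifts. Every point of $\Gamma$ lies in a *chart*

$$Q=\{(x',x_3):x'\in\omega,\ |x_3-h(x')|<\ell\},\qquad \Omega\cap Q=\{x\in Q:x_3>h(x')\}.$$

Here the Cartesian coordinates are right-handed, $\omega$ is a disc, $h$ is Lipschitz, and $Q\cap\Gamma_d=\emptyset$. For $0\le\zeta\in C_c^\infty(Q)$ and small $t>0$, the map

$$T=\mathrm{id}+t\zeta e_3 \tag{15}$$

is a diffeomorphism of $\mathbb R^3$ that maps $Q$ onto itself and $\Omega$ into itself. It moves a boundary point into $\Omega$ if $\zeta>0$ there, and fixes it otherwise. Since $\det\nabla T\ge1-Ct$, condition (10) and a change of variables give, for measurable $U\subset\Omega$,

$$\int_UW(x,\nabla(\psi\circ T))\,dx\le(1+Ct)\int_{T(U)}W(x,\nabla\psi)\,dx. \tag{16}$$

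The constant depends only on $L$ and $\zeta$. In particular, $\psi\in\Phi(K)$ implies $\psi\circ T\in\Phi(K)$, whatever $K$ is.

**Lemma 3.4.** *Let Assumptions 3.1, 3.2, and 3.3(1) hold. Then $\mathcal S(K)\ne\emptyset$ for every $K\in\mathcal K$. If $K_k\to K$ in $\mathcal K$ and $\varphi_k\in\mathcal S(K_k)$, then a subsequence converges uniformly and weakly in $\mathbf W^{1,p}(\Omega)$ to some $\varphi\in\mathcal S(K)$, and $\mathcal E(\varphi_k)\to\mathcal E(\varphi)$ along it.*

*Proof. Admissibility of limits.* Consider any $\varphi_k\in\Phi(K_k)$ with bounded energy. By (8) and the Dirichlet condition, a subsequence converges weakly and uniformly to some $\varphi$. By Lemma 3.2, $\mathcal E(\varphi)\le\liminf\mathcal E(\varphi_k)$ and $\varphi$ satisfies (12). By (11) and Lemma 3.3(b), $\varphi\in\Phi$.

Let $y\in\varphi(\Omega)$. By Lemma 3.3(c), a fixed ball about $y$ lies in $\varphi_k(\Omega)$, and so misses $\mathcal B\cup K_k$, for all large $k$. Thus $y\notin\mathcal B\cup K$, and $\varphi\in\Phi(K)$. Taking $K_k=K$ and a minimizing sequence shows that $\mathcal S(K)\neq\emptyset$.

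*Approximation of competitors.* Let $\psi\in\Phi(K)$. The compact set $\psi^{-1}(K)\subset\overline\Omega$ misses $\Omega$. It also misses $\Gamma_d$, because $K\subset D$. Cover it by finitely many sets $\{\zeta_i>0\}$ belonging to charts. Let $T_t$ be the composition of the corresponding shifts (15), all with the same small parameter $t$.

Then $T_t(\Omega)\subset\Omega$. A boundary point is either moved into $\Omega$, or it is fixed and all $\zeta_i$ vanish there. Hence $T_t(\overline\Omega)$ misses $\psi^{-1}(K)$, and the compact set $\psi(T_t(\overline\Omega))$ has positive distance from $K$. For fixed $t$, it follows that $\psi\circ T_t\in\Phi(K_k)$ for all large $k$.

If now $\varphi_k\in\mathcal S(K_k)$, repeated use of (16) gives

$$\limsup_{k\to\infty}\mathcal E(\varphi_k)\le\mathcal E(\psi\circ T_t)\le(1+Ct)\,\mathcal E(\psi).$$

Letting $t\to0$, we obtain $\limsup\mathcal E(\varphi_k)\le\min_{\Phi(K)}\mathcal E<\infty$. The first step yields a limit $\varphi\in\Phi(K)$ with $\mathcal E(\varphi)\le\liminf\mathcal E(\varphi_k)$ along a subsequence, which proves the assertion. □

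Convergence of the energies allows us to pass to the limit in the nonlinear equation (4); cf. [8].

**Lemma 3.5.** *Let Assumption 3.1 hold with $p>3$. Let $\varphi_k,\varphi\in\Phi$ satisfy $\varphi_k\rightharpoonup\varphi$ and $\mathcal E(\varphi_k)\to\mathcal E(\varphi)$. If $g_k$ is a contact force of $\varphi_k$ and $g_k\rightharpoonup g$ in $\mathbf L^1$ on compact subsets of $\Gamma$, then $g$ is a contact force of $\varphi$.*

*Proof.* Let $(O,v)$ be a test pair for $\varphi$. For small $\varepsilon>0$, the compact set

$$\Sigma=\{x\in\overline\Omega\cap\overline O:\operatorname{dist}(\varphi(x),\operatorname{supp}v)\le\varepsilon\}$$

misses $\partial O\cup\Gamma_d$. By uniform convergence, $(O,v)$ is a test pair for $\varphi_k$ when $k$ is large, and $w_k=1_Ov(\varphi_k)$ is supported in $\Sigma$. Moreover, $w_k\to w=1_Ov(\varphi)$ uniformly and weakly in $\mathbf W^{1,p}(\Omega)$.

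Since $\nabla(\varphi_k+tw_k)=(I+t1_O(\nabla v)(\varphi_k))\nabla\varphi_k$, conditions (9) and (4) give

$$\Big|\mathcal E(\varphi_k+tw_k)-\mathcal E(\varphi_k)-t\int_\Gamma g_k\cdot w_k\,dS\Big|\le Ct^2$$

for small $|t|$, uniformly in $k$. Let $R$ be the left-hand side of (4) for $\varphi$. By (9), Lemma 3.2, and convergence of the energies,

$$\begin{aligned}tR-Ct^2&\le\mathcal E(\varphi+tw)-\mathcal E(\varphi)\\&\le\liminf_{k\to\infty}\big(\mathcal E(\varphi_k+tw_k)-\mathcal E(\varphi_k)\big)\le t\int_\Gamma g\cdot w\,dS+Ct^2.\end{aligned}$$

Both signs of $t$ are allowed, so $R=\int_\Gamma g\cdot w\,dS$. □

*Proof of Theorem 3.1.* By Lemma 3.4, problem (5) has feasible pairs. Take a minimizing sequence $(K_k,\varphi_k)$. The nonempty compact subsets of $D$ form a compact metric space, so we may assume that $K_k\to K\in\mathcal K$. By Lemma 3.4, a subsequence of $\varphi_k$ converges weakly to some $\varphi\in\mathcal S(K)$. Lower semicontinuity of $J$ proves (a).

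For (b), take a minimizing sequence $(K_k,\varphi_k,g_k)$ and proceed in the same way. By the lower bound on $J$, we may also assume that $g_k\rightharpoonup g$ in $\mathbf L^2(\Gamma_c)$. The energies converge by Lemma 3.4, so $g$ is a contact force of $\varphi$ by Lemma 3.5. Hence $(K,\varphi,g)$ is feasible, and it is optimal by lower semicontinuity. □

## 4. Boundary regularity

For a general Sobolev map, the vector $\operatorname{cof}(\nabla\varphi)n$ in (3) has no pointwise meaning on $\Gamma$. We now show that it has one for states.

In a chart, let $\varphi^0(x')=\varphi(x',h(x'))$ denote the trace. If $\varphi^0$ is weakly differentiable, it determines a tangential derivative $\nabla_\Gamma\varphi$, and we set

$$N_\varphi=-\frac{\partial_1\varphi^0\times\partial_2\varphi^0}{\sqrt{1+|\nabla h|^2}}.$$

The identity $Fa\times Fb=(\operatorname{cof}F)(a\times b)$ shows that $N_\varphi=(\operatorname{cof}F)n$ for every matrix $F$ that agrees with $\nabla_\Gamma\varphi$ on the tangent plane. Thus $N_\varphi$ is independent of the chart, and it is the vector occurring in (3).

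**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $K$ be compact, and let $\varphi\in\mathcal S(K)$. Then the trace of $\varphi$ lies in $\mathbf W^{1,p}_{\rm loc}(\Gamma)$. For every compact $\Gamma'\subset\Gamma$,*

$$\int_{\Gamma'}\big(|\nabla_\Gamma\varphi|^p+|N_\varphi|^q\big)\,dS\le C\,\mathcal E(\varphi), \tag{17}$$

*where $C$ is independent of $K$, $\mathcal B$, and $\varphi$.*

The proof is a one-sided analogue of Rellich's identity. For the related use of translations in Lipschitz domains, see [19].

*Proof.* Fix a chart and a disc $\omega'\Subset\omega$. In (15), choose $\zeta=1$ on $\{x'\in\omega',\,|x_3-h(x')|\le\ell/2\}$. Minimality and (16) give

$$\mathcal E(\varphi)\le\mathcal E(\varphi\circ T)\le\int_{T(\Omega)}W(x,\nabla\varphi)\,dx+Ct\,\mathcal E(\varphi).$$

For small $t$, the layer $U_t=\{x'\in\omega',\,0<x_3-h(x')<t\}$ is the image under $T$ of points outside $\Omega$. It therefore lies in $\Omega\setminus T(\Omega)$, and

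$$\int_{U_t}W(x,\nabla\varphi)\,dx\le Ct\,\mathcal E(\varphi). \tag{18}$$

For almost every small $\theta>0$, the map $\varphi^\theta(x')=\varphi(x',h(x')+\theta)$ lies in $\mathbf W^{1,p}(\omega')$. With $b_i=e_i+(\partial_ih)e_3$, it satisfies

$$\partial_i\varphi^\theta=(\nabla\varphi)b_i,\qquad\partial_1\varphi^\theta\times\partial_2\varphi^\theta=(\operatorname{cof}\nabla\varphi)(b_1\times b_2).$$

By (8), (18), and Fubini's theorem, there are $\theta_j\to0$ with

$$\int_{\omega'}\big(|\nabla\varphi^{\theta_j}|^p+|\partial_1\varphi^{\theta_j}\times\partial_2\varphi^{\theta_j}|^q\big)\,dx'\le C\,\mathcal E(\varphi).$$

The maps $\varphi^{\theta_j}$ converge to $\varphi^0$ in $\mathbf L^p(\omega')$, and hence weakly in $\mathbf W^{1,p}(\omega')$. Since $p\ge2$, their $2\times2$ minors converge in the sense of distributions, and hence weakly in $L^q(\omega')$. Lower semicontinuity of the norms and a finite covering of $\Gamma'$ give (17). □

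In [16], the implant is recovered by filling the space vacated by the tissue. In our model this step preserves equilibrium.

**Corollary 4.2.** *Let Assumptions 3.1, 3.2, and 3.3(1) hold, and let $K\in\mathcal K$ and $\varphi\in\mathcal S(K)$. Then $\widehat K=D\setminus\varphi(\Omega)$ is compact, $\varphi\in\mathcal S(\widehat K)$, and $\partial\widehat K\setminus\partial D$ has finite two-dimensional Hausdorff measure.*

*Proof.* The set $\varphi(\Omega)$ is open, and $\varphi\in\Phi(\widehat K)\subset\Phi(K)$. This proves the first two claims. The set $\Gamma'=\partial\Omega\cap\varphi^{-1}(D)$ is a compact subset of $\Gamma$, and $\partial\widehat K\setminus\partial D\subset\varphi(\Gamma')$ by Lemma 3.3(b). By the area formula for $W^{1,p}$ maps of two variables with $p>2$ [17], the area of $\varphi(\Gamma')$ is at most $\int_{\Gamma'}|N_\varphi|\,dS<\infty$. □

If all nonempty compact subsets of $D$ are admitted and $J$ does not depend on $K$, we may thus take the optimal implant to be $\widehat K$.

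## 5. The pressure condition

We next identify the contact force. The result applies in particular to every feasible triple of (6).

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $K$ be compact, and let $\varphi\in\mathcal S(K)$. Then $N_\varphi\ne0$ a.e. on $\Gamma$. If $\varphi$ has a contact force $g\in\mathbf L^1_{\rm loc}(\Gamma)$, then $g$ is unique, and*

$$g=-\lambda N_\varphi,\qquad\lambda\ge0\qquad\text{a.e. on }\Gamma. \tag{19}$$

*Moreover, $g=0$ a.e. on the free part*

$$\Gamma_f=\{x\in\Gamma:\ \varphi(x)\notin\mathcal B\cup K,\ \varphi^{-1}(\varphi(x))=\{x\}\}.$$

*Proof. Choice of a point.* Work in a chart, put $\Lambda=1+\operatorname{Lip}h$, and write $x_0=(x_0',h(x_0'))$. For $x_0'\in\omega''\Subset\omega'$ and small $\varepsilon$, we have $\Omega\cap B_\varepsilon(x_0)\subset U_{\Lambda\varepsilon}$. By Fubini's theorem and (18),

$$\int_{\omega''}\varepsilon^{-3}\int_{\Omega\cap B_\varepsilon(x_0)}W(x,\nabla\varphi)\,dx\,dx_0'\le\frac\pi\varepsilon\int_{U_{\Lambda\varepsilon}}W(x,\nabla\varphi)\,dx\le C.$$

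By Fatou's lemma, almost every $x_0'$ admits a sequence $\varepsilon_k\to0$ with

$$\sup_k\ \varepsilon_k^{-3}\int_{\Omega\cap B_{2\Lambda^2\varepsilon_k}(x_0)}W(x,\nabla\varphi)\,dx<\infty. \tag{20}$$

By Theorem 4.1 and $p>2$, the map $\varphi^0$ is classically differentiable a.e., and so is $h$. Fix a point with all these properties. Write $n=n(x_0)$, $N=N_\varphi(x_0)$, and $H=\{z:z\cdot n<0\}$.

*Blow-up.* Put

$$\Omega_k=\frac{\Omega-x_0}{\varepsilon_k},\qquad\varphi_k(z)=\frac{\varphi(x_0+\varepsilon_kz)-\varphi(x_0)}{\varepsilon_k}.$$

On each bounded set, $\Omega_k$ is eventually the strict epigraph of $h_k(z')=(h(x_0'+\varepsilon_kz')-h(x_0'))/\varepsilon_k$. These functions converge locally uniformly to the linear function with graph $\partial H$.

The maps $z\mapsto(z',z_3-h_k(z'))$ and their inverses are $\Lambda$-Lipschitz. Thus (20) and Morrey's inequality on a half-ball of radius $2\Lambda$ give a uniform Hölder bound for $\varphi_k$ on $\overline\Omega_k\cap\overline B_2$. Extend $\varphi_k$ to $\overline B_2$ with a uniform Hölder bound. As $\varphi_k(0)=0$, a subsequence converges uniformly to a map $\phi$. By differentiability, $\phi(z)=\nabla_\Gamma\varphi(x_0)z$ on $\partial H\cap B_2$.

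Apply Lemma 3.2, with density $W(x_0,\cdot)$, on an exhaustion of $G=H\cap B_2$ by relatively compact convex domains. By (10) and (20), $\int_GW(x_0,\nabla\phi)\,dz<\infty$. Condition (12) holds for $\phi$ on each of these domains, and hence on $G$. So Lemma 3.3 applies to $\phi$ on $G$, and then also on $G'=H\cap B_1$. By part (a) of that lemma, $\nabla_\Gamma\varphi(x_0)$ is injective. Therefore $N\neq0$.

*The image of the blow-up.* Define $F_0$ by $F_0=\nabla_\Gamma\varphi(x_0)$ on $\partial H$ and $F_0n=N$. Then $\det F_0=|N|^2>0$ and $F_0z\cdot N=|N|^2z\cdot n$. On $\overline B_1$, let $\hat\phi=\phi$ in $H$ and $\hat\phi(z)=F_0z$ elsewhere. This map lies in $\mathbf W^{1,p}(B_1)$ and has positive Jacobian a.e. It vanishes only at $0$, since $0\notin\phi(G)$ by Lemma 3.3(b). Choose $\rho>0$ such that $B_{2\rho}\subset F_0B_1$ and $|\hat\phi|>2\rho$ on $\overline B_1\setminus B_{1/2}$.

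The degree $\deg(\hat\phi,B_1,\cdot)$ is a constant $d$ on $B_{2\rho}$. By (13) and (14),

$$d=1_{\phi(G')}(y)+1_{\{y\cdot N>0\}}(y)\qquad\text{for a.e. }y\in B_{2\rho}.$$

One half-ball gives $d\ge1$ and the other gives $d\le1$. Moreover, $\phi(G')$ is open, and its boundary $\phi(\partial G')$ meets $B_{2\rho}$ only in the plane $y\cdot N=0$. It follows that

$$\phi(G')\cap B_{2\rho}=\{y\in B_{2\rho}:y\cdot N<0\}. \tag{21}$$

*Construction of competitors.* Fix a vector $a$ with $a\cdot N\le0$ and a function $0\le\eta\in C_c^1(B_\rho)$ with $\eta(0)>0$. Let $v=\eta a$. Choose $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{3/4}$. For small $t,\delta\in(0,1/4)$, consider the diffeomorphisms

$$\Theta=\mathrm{id}+tv,\qquad T=\mathrm{id}+\delta\zeta e_3.$$

Let $G_k=\Omega_k\cap B_1$, so that $T(G_k)\subset G_k$ for large $k$. Define $\psi_k=\Theta\circ\varphi_k\circ T$ on $G_k$ and $\psi_k=\varphi_k$ on $\Omega_k\setminus G_k$. For large $k$ we have $|\varphi_k|>\rho$ on $\overline\Omega_k\cap(\overline B_1\setminus B_{1/2})$, so the two definitions agree near $\partial B_1$. We claim that, for fixed $t$ and $\delta$ and all large $k$,

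$$\psi_k(G_k)\subset\varphi_k(G_k). \tag{22}$$

Otherwise, along a subsequence, there are points $z_k\in T(G_k)$ with $z_k\to z$ and $\Theta(\varphi_k(z_k))\notin\varphi_k(G_k)$. Then $\Theta$ moves $\varphi_k(z_k)$, so $\varphi_k(z_k)\in B_\rho$ and $z_k\in B_{1/2}$. By the choice of $\zeta$, we have $z_k-\delta e_3\in\Omega_k$. Since $e_3\cdot n<0$, the limit $z$ lies in $G'$.

By (21), $\phi(z)$ belongs to $\{y\in\overline B_\rho:y\cdot N<0\}$. This set is mapped into itself by $\Theta$, so $\Theta(\phi(z))\in\phi(G')$. By Lemma 3.3(c), a neighborhood of $\Theta(\phi(z))$ lies in $\varphi_k(G_k)$ for large $k$. This contradiction proves (22).

By (22), $\psi_k$ is injective and its image lies in $\varphi_k(\Omega_k)$. After undoing the scaling, it is therefore an admissible competitor for $\varphi$. Let $\mathcal E_k(\psi)=\int_{G_k}W(x_0+\varepsilon_kz,\nabla\psi)\,dz$. The rescaled densities satisfy (9) and (10) with the same $L$ for large $k$. Minimality, (16), (9), and (20) give

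$$\mathcal E_k(\varphi_k)\le\mathcal E_k(\psi_k)\le(1+C\delta)\,\mathcal E_k(\Theta\circ\varphi_k)\le\mathcal E_k(\varphi_k)+tR_k+C(t^2+\delta). \tag{23}$$

Here $C$ is independent of $k,t,\delta$, and

$$R_k=\int_{G_k}\tau(x_0+\varepsilon_kz,\nabla\varphi_k):(\nabla v)(\varphi_k)\,dz.$$

*Identification of the force.* Assume in addition that $x_0'$ is a Lebesgue point of $\tilde g(x')=g(x',h(x'))\sqrt{1+|\nabla h(x')|^2}$. The ball $B_{\varepsilon_k}(x_0)$ and the field $v((\,\cdot-\varphi(x_0))/\varepsilon_k)$ form a test pair for large $k$. Dividing (4) by $\varepsilon_k^2$, we get

$$R_k=\int_{\{|(z',h_k(z'))|<1\}}\tilde g(x_0'+\varepsilon_kz')\cdot a\ \eta\big(\varphi_k(z',h_k(z'))\big)\,dz'\ \longrightarrow\ c_\eta\,g(x_0)\cdot a,$$

where $c_\eta=\int_{\partial H\cap B_1}\eta(F_0z)\,dS>0$. In (23), let $k\to\infty$ and then $\delta\to0$. Dividing by $t$ and letting $t\to0$ gives $g(x_0)\cdot a\ge0$. This holds whenever $a\cdot N\le0$, which proves (19).

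The numbers $R_k$ and $c_\eta$ do not depend on $g$. Hence two contact forces agree at almost every point.

*The free part.* Let $Z=\mathbb R^3\setminus(\mathcal B\cup K\cup\varphi_0(\Gamma_d))$. For $v\in C_c^1(Z;\mathbb R^3)$ and small $|t|$, we have $\varphi+tv(\varphi)\in\Phi(K)$. Thus (9) and (4) give $\int_\Gamma g\cdot v(\varphi)\,dS=0$. If $\Sigma$ is a compact subset of the Borel set $\Gamma_f$, then $\varphi(\Sigma)\subset Z$ and $\varphi^{-1}(\varphi(\Sigma))=\Sigma$. Let $v$ tend boundedly and pointwise to $1_{\varphi(\Sigma)}e_i$, with supports in a fixed compact subset of $Z$. We obtain $\int_\Sigma g\,dS=0$, so $g=0$ a.e. on $\Gamma_f$. □

The cost in (6), like that in [16, Thm. 3.1], penalizes the force per reference area. The scalar pressure can also serve as the control, provided it is penalized in a stronger norm.

**Corollary 5.2.** *Let Assumptions 3.1, 3.2, and 3.3(1) hold. Let $Y$ be a reflexive Banach space compactly embedded in $L^{q/(q-1)}(\Gamma_c)$. Consider the triples $(K,\varphi,\lambda)$ with $K\in\mathcal K$, $\varphi\in\mathcal S(K)$, and $0\le\lambda\in Y$ for which $-\lambda N_\varphi$ is a contact force of $\varphi$. Suppose that $J(K,\varphi,\lambda)\ge\alpha_J\|\lambda\|_Y^2$ with $\alpha_J>0$, that $J$ is finite at one such triple, and that it is lower semicontinuous as in Assumption 3.3(2), with weak convergence in $Y$. Then $J$ attains its minimum over these triples.*

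*Proof.* As in the proof of Theorem 3.1, a minimizing sequence has a subsequence with $K_k\to K$, $\varphi_k\rightharpoonup\varphi\in\mathcal S(K)$, and convergent energies. We may also assume that $\lambda_k\to\lambda\ge0$ weakly in $Y$ and strongly in $L^{q/(q-1)}(\Gamma_c)$. By (17) and the weak continuity of minors, $N_{\varphi_k}\rightharpoonup N_\varphi$ in $\mathbf L^q$ on compact subsets of $\Gamma$. Hence $\lambda_kN_{\varphi_k}\rightharpoonup\lambda N_\varphi$ in $\mathbf L^1$ on these sets. The limit is feasible by Lemma 3.5 and optimal by lower semicontinuity. □

If $q\ge2$, one may take for $Y$ the restrictions to $\Gamma_c$ of functions in $H^\beta(\partial\Omega)$, for any $0<\beta\le1$.

We finish this section with a converse to Theorem 5.1 at small strains. The argument is the usual comparison by geometric rigidity.

**Proposition 5.3.** *Let Assumptions 3.1 and 3.2 hold with $\varphi_0=\mathrm{id}$. Suppose that $W$ is independent of $x$, is $C^2$ near $I$, and satisfies $W(F)\ge W(I)+c\operatorname{dist}^2(F,SO(3))$. For every $\varrho>0$ there is $\varepsilon>0$ with the following property. Let $K$ be compact, let $\varphi\in\Phi(K)$ and $g$ satisfy $\|\nabla\varphi-I\|_\infty+\|g\|_\infty\le\varepsilon$, and suppose that*

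$$\int_\Omega W_F(\nabla\varphi):\nabla w\,dx=\int_\Gamma g\cdot w\,dS\qquad\text{for all }w\in\mathbf W^{1,p}(\Omega)\text{ with }w|_{\Gamma_d}=0.$$

*Assume that $B_\varrho(\varphi(x)-\varrho\,g(x)/|g(x)|)\subset\mathcal B\cup K$ for a.e. $x\in\Gamma$ with $g(x)\ne0$. Then $\mathcal S(K)=\{\varphi\}$, and $g$ is the contact force of $\varphi$.*

*Proof.* For $|F-I|\le\varepsilon$ and $X\in\mathbb M^3$,

$$W(F+X)-W(F)-W_F(F):X\ge\tfrac c2\operatorname{dist}^2(I+X,SO(3))-o(1)|X|^2,$$

uniformly as $\varepsilon\to0$. Indeed, if $|X|$ is below a fixed small constant, uniform continuity of $W_{FF}$ shows that the left-hand side differs by $o(1)|X|^2$ from its value $W(I+X)-W(I)$ at $F=I$. For the remaining $X$, we use that the left-hand side is at least $\frac c2\operatorname{dist}^2(I+X,SO(3))-C\varepsilon^2-C\varepsilon|X|$.

Geometric rigidity [9], in its version with Dirichlet conditions [6], states that

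$$\int_\Omega|\nabla w|^2\,dx\le C\int_\Omega\operatorname{dist}^2(I+\nabla w,SO(3))\,dx\qquad\text{if }w\in\mathbf W^{1,2}(\Omega),\ w|_{\Gamma_d}=0.$$

Let $\psi\in\Phi(K)$ and $w=\psi-\varphi$. Since $\psi(\overline\Omega)$ avoids the open balls in the hypothesis, $g\cdot w\ge-|g||w|^2/(2\varrho)$ a.e. on $\Gamma$. Combining these inequalities with the equation for $\varphi$ and the trace and Poincaré inequalities gives

$$\mathcal E(\psi)-\mathcal E(\varphi)\ge\big(c'-o(1)-C\varepsilon/\varrho\big)\|\nabla w\|^2_{\mathbf L^2(\Omega)}$$

with $c'>0$. For small $\varepsilon$, this proves $\mathcal S(K)=\{\varphi\}$. Testing the equation with $1_Ov(\varphi)$ gives (4). □

## 6. Materials with weaker growth

The Mooney–Rivlin law $W=a_0+a_1|F|^2+a_2|\operatorname{cof}F|^2+b_1(\det F)^2+b_2(\det F)^{-k}$ considered in [16], with positive parameters, satisfies Assumption 3.1 but not Assumption 3.2(2). We now drop Assumption 3.2 and injectivity. In exchange, we describe implants by continuous profiles over the bone.

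Let $\omega_0\subset\mathbb R^2$ be open. Let $\Psi$ be a $C^1$ diffeomorphism of $Q_0=\omega_0\times(-1,2)$ onto an open set disjoint from $\varphi_0(\Gamma_d)$, such that $\Psi^{-1}(\mathcal B)=\{z\in Q_0:z_3\le0\}$. Let $\mathcal P\ne\emptyset$ be a set of continuous profiles $s:\omega_0\to[0,1]$ that vanish outside a fixed compact set $\omega_1\subset\omega_0$. We assume that $\mathcal P$ is compact in the supremum norm. The obstacle is the open set

$$\mathcal O_s=\operatorname{int}\mathcal B\cup\Psi(\{z\in Q_0:z_3<s(z')\}).$$

Let $\Phi(s)$ consist of all $\varphi\in\mathbf W^{1,p}(\Omega)$ of finite energy with trace $\varphi_0$ on $\Gamma_d$ and $\varphi(x)\notin\mathcal O_s$ a.e. States are the minimizers of $\mathcal E$ on $\Phi(s)$. In this section, contact forces are required to satisfy (4) for $O=\mathbb R^3$ and all $v\in C^1_c(\mathbb R^3\setminus\varphi_0(\Gamma_d);\mathbb R^3)$. Problems (5) and (6) are read with $s\in\mathcal P$ in place of $K\in\mathcal K$.

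**Theorem 6.1.** *In this setting, let Assumption 3.1 hold and let $\Phi(s)\ne\emptyset$ for all $s\in\mathcal P$. Let $J$ satisfy Assumption 3.3(2) with uniform convergence of profiles. Then assertions (a) and (b) of Theorem 3.1 hold.*

*Suppose further that $J$ is given by (7), that $(s,\varphi,g)$ is optimal, and that $\mathcal O_s$ is an open set of class $C^1$ with outer normal $\nu$. Then, a.e. on $\Gamma_c$, the force $g$ is a nonnegative multiple of $\nu(\varphi)$ where $\varphi\in\partial\mathcal O_s$, and it vanishes elsewhere.*

*Proof. Stability of states.* Let $s_k\to s$ in $\mathcal P$. Every point of $\mathcal O_s$ has a neighborhood that lies in $\mathcal O_{s_k}$ for large $k$. Maps $\varphi_k\in\Phi(s_k)$ of bounded energy have a subsequence converging weakly and a.e. By the preceding observation and Lemma 3.2, the limit lies in $\Phi(s)$. In particular, states exist.

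Choose $0\le\zeta\in C_c^\infty(Q_0)$ with $\zeta=1$ on $\omega_1\times[0,1]$. For small $t>0$, let

$$\Theta_t=\Psi\circ(\mathrm{id}+t\zeta e_3)\circ\Psi^{-1},$$

extended by the identity. Then $\Theta_t$ fixes $\varphi_0(\Gamma_d)$, and $\nabla\Theta_t\to I$ uniformly as $t\to0$.

If $\|s_k-s\|_\infty\le t$ and $z_3\ge s(z')$, then $z_3+t\zeta(z)\ge s_k(z')$. Indeed, either $\zeta(z)=1$, or $z_3>1$, or both profiles vanish at $z'$. Thus $\psi\in\Phi(s)$ implies $\Theta_t\circ\psi\in\Phi(s_k)$ for large $k$. By (9), $\mathcal E(\Theta_t\circ\psi)\to\mathcal E(\psi)$ as $t\to0$. As in Lemma 3.4, a subsequence of any states $\varphi_k$ for $s_k$ therefore converges weakly to a state $\varphi$ for $s$, with convergence of the energies.

*Existence.* For a test field $v$, we have $v(\varphi_k)\rightharpoonup v(\varphi)$ in $\mathbf W^{1,p}(\Omega)$. By compactness of the trace, the convergence is strong in $\mathbf L^2(\Gamma_c)$. The inequalities in the proof of Lemma 3.5 thus remain valid when $g_k\rightharpoonup g$ in $\mathbf L^2(\Gamma_c)$. We conclude as in the proof of Theorem 3.1.

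*Direction of the force.* An optimal $g$ has minimal norm among the contact forces of $\varphi$ in $\mathbf L^2(\Gamma_c)$. Consider the closed subspace of functions $\hat g\circ\varphi$ with $\hat g$ Borel and zero on $\varphi_0(\Gamma_d)$. It contains all test functions $v(\varphi)$, so orthogonal projection onto it preserves (4). Hence $g=\hat g\circ\varphi$ for such a function $\hat g$. Let $m$ be the image of the surface measure on $\Gamma_c$ under $\varphi$.

Take a ball $U$ disjoint from $\varphi_0(\Gamma_d)$ and a vector $a$ with $a\cdot\nu>0$ on $U\cap\partial\mathcal O_s$. If this intersection is empty, $a$ is arbitrary. A segment in $U$ traversed in direction $a$ cannot enter $\mathcal O_s$ from its complement. Thus $\varphi+t\eta(\varphi)a\in\Phi(s)$ for $0\le\eta\in C_c^1(U)$ and small $t>0$.

Minimality, (9), and (4) give $\int\eta\,\hat g\cdot a\,dm\ge0$. So $\hat g\cdot a\ge0$ holds $m$-a.e. in $U$. Using all such balls and vectors with rational data, we find that, $m$-a.e., $\hat g=0$ off $\partial\mathcal O_s$ and $\hat g\in[0,\infty)\nu$ on $\partial\mathcal O_s$. □

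## 7. Conclusion

Under the stated material assumptions, existence of optimal implants does not require the dead load simplification. With Assumptions 3.1–3.3, the optimum exists without any regularity constraint on the implant. The implant is in equilibrium with the tissue, and the force in problem (6) is a pressure on the deformed surface. With Assumption 3.1 as the only material hypothesis, existence holds in compact families of continuous profiles.

Several questions remain open. We have not shown that every state has an integrable contact force. Problem (5) does not need this, and problem (6) ranges over the states whose force lies in $\mathbf L^2(\Gamma_c)$. A penalty on the scalar pressure in $L^2$ alone, as in [16, (11)], is not covered, because the product $\lambda N_\varphi$ of two weakly convergent factors would have to pass to the limit. Arbitrary compact implants for Mooney–Rivlin materials, and rigorous optimality conditions, are also beyond the present arguments.
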